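# The Nelder–Mead Simplex Sequence Can Diverge on a Strongly Convex Function of Two Variables with Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a convex function of two variables that is bounded below, the Nelder–Mead vertex values are known to have a common limit. We prove that the simplex sequence need not converge, even when the function is strongly convex and its gradient is Lipschitz continuous. Given any smooth simple closed curve of positive curvature, we construct such a function and a non-degenerate initial triangle for which the method, with the standard coefficients, accumulates at every point of the curve. With the convexity and Lipschitz constants fixed, the vertex values can converge arbitrarily slowly, and the diameters can decay like $k^{-a}$ for any $a\in(1/2,1]$. We also obtain a $C^\infty$ example, convex but not strictly convex, in which the values tend to the minimum while the vertices diverge. Each example uses a particular initial triangle, and the strongly convex ones are not of class $C^2$.

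## 1. Introduction

Two kinds of convergence are studied for the simplex method of Nelder and Mead [1]: that of the function values at the vertices, and that of the simplices themselves.

In the plane, the first kind holds under weak assumptions. Lagarias, Reeds, Wright and Wright [2] considered strictly convex functions with bounded level sets. They proved that the three vertex values have a common limit and that the diameters tend to zero. Galántai [3] obtained the common limit for all convex functions that are bounded below, for both the original and the ordered version of the method.

For the second kind, the general results are conditional. Kelley [4] assumes a sufficient decrease. Galántai [3,5] reduces the problem to an infinite matrix product and assumes that contracting factors are frequent enough. The examples collected in [3], in answer to questions of Wright [6], show three types of failure:

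- the simplex sequence is unbounded;
- it converges to a simplex of positive diameter;
- it converges to a non-stationary point, as in the examples of McKinnon [7].

By [2], only the third of these can occur for a strictly convex function of two variables with bounded level sets. Whether the simplices must then converge at all was recorded as unresolved by Lagarias, Poonen and Wright [8]. They proved convergence to the minimizer for the variant without expansions, on $C^2$ functions with positive definite Hessian and bounded level sets.

We show that convergence can fail even for strongly convex functions with Lipschitz gradient, a class on which gradient descent converges linearly. For a suitable function and initial triangle, the triangles shrink while winding infinitely often around the minimizer. We can prescribe the limit curve, provided it is smooth and positively curved. We can also prescribe the decay of the diameters, subject to square summability and a regularity condition.

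The Hessian bounds are the main difficulty. In our construction, a triangle of length $\theta$ has to keep a thickness of order $\theta^2$ for about $1/\theta$ iterations, while turning with the level curves. We achieve this by feedback between two explicit sequences of steps, which change the size of the triangle in opposite directions.

Several ingredients come from earlier work. The slow inside contractions are those of McKinnon [7]. Repeated expansions were analyzed by Galántai [5], and the scaling $(\theta,\theta^2)$ is central in [8]. Convex functions built around prescribed trajectories appear in Bolte and Pauwels [9]. Liu, Wang, Wen, Yuan and Zhang [10] use local corrections along a spiral to make the DFP method accumulate on a circle.

Section 2 recalls the method. Sections 3 and 4 study it on the model functions $g(x)-z$. Section 5 shows that the triangles can follow a parabola without drift in their size. The main theorem is proved in Section 6. Section 7 contains consequences and open questions, and Appendix A contains the numerical data.

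## 2. The Steps of the Method

Let $A,B,C$ be the vertices of the triangle $S^{(k)}$, with $f(A)\le f(B)\le f(C)$. We also denote these values by $f_1^{(k)},f_2^{(k)},f_3^{(k)}$. The trial points are

$$p_r=A+B-C,\quad p_e=\tfrac32(A+B)-2C,\quad p_{oc}=\tfrac34(A+B)-\tfrac12C,\quad p_{ic}=\tfrac14(A+B)+\tfrac12C.$$

The vertex $C$ is replaced as follows [2,3].

- If $f(p_r)<f(A)$ and $f(p_e)<f(p_r)$, take $p_e$.
- Otherwise, if $f(p_r)<f(B)$, take $p_r$.
- If $f(B)\le f(p_r)<f(C)$, take $p_{oc}$, provided $f(p_{oc})\le f(p_r)$.
- If $f(C)\le f(p_r)$, take $p_{ic}$, provided $f(p_{ic})<f(C)$.

In the remaining cases the triangle shrinks towards $A$.

We call a step *strict* if $f(B)<f(C)$ and one of the following holds:

- (expansion) $f(p_e)<f(p_r)<f(A)$;
- (reflection) $f(A)<f(p_r)<f(B)$, or $f(p_r)<f(A)<f(p_e)$;
- (inside contraction) $f(p_{ic})<f(C)<f(p_r)$.

For convex $f$, the inequality $f(p_{ic})<f(C)$ follows from $f(B)<f(C)$. Strictness persists under small changes of the function values. The original and ordered versions in [3] differ only in labeling and tie-breaking, so they agree on strict steps. The method commutes with invertible affine maps and is unchanged when $f$ is composed with a strictly increasing function.

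We write $a\asymp b$ if $a/b$ lies between two positive constants.

## 3. Model Functions

A *model function* is $\Phi(x,z)=g(x)-z$, where the *profile* $g$ is convex. We write $x(p),z(p)$ for the coordinates of $p$, and call $z(p)/x(p)$ the slope of the vector $p$. We freely use the coordinate changes

$$(x,z)\mapsto(ax+x_0,\ bz+cx+z_0),\qquad a,b>0.\tag{1}$$

They take model functions to positive multiples of model functions. Slopes of vectors and of profiles undergo the same increasing affine map.

Put

$$\lambda=\frac{1+\sqrt{33}}4=1.68614\ldots,\qquad \mu=\frac{1-\sqrt{33}}4=-1.18614\ldots,\qquad \Lambda=\frac{\lambda^2}{\mu^2}=2.02076\ldots$$

For $T=(A,B,C)$, let $\Delta_0=B-C$ and $\Delta_1=A-B$. Repeated expansions $(A,B,C)\mapsto(p_e,A,B)$ produce the edges $\Delta_{k+1}=\frac12\Delta_k+2\Delta_{k-1}$. Hence

$$\Delta_k=\lambda^kV+\mu^kW,\qquad V=\frac{\Delta_1-\mu\Delta_0}{\lambda-\mu},\qquad W=\frac{\lambda\Delta_0-\Delta_1}{\lambda-\mu}.$$

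We consider triangles for which

$$V=\ell\,(1,s),\qquad W=\nu\ell\,(1,s-\Omega),\qquad \ell>0,\ \Omega>0,\ \nu\ne0.\tag{2}$$

Two such triangles with the same $\nu$ are equivalent under (1). An expansion multiplies $\ell$ by $\lambda$ and $\nu$ by $-\L^{-1/2}$, where $\L$ stands for $\Lambda$, and it doubles the area. It therefore preserves $s$, $\Omega$ and

$$J=\log_2|\det(V,W)|-\log_\lambda\ell=\log_2|\nu|+\log_2\Omega+(2-\log_\lambda2)\log_2\ell.\tag{3}$$

Ratios of values of $\Omega$ and differences of values of $J$ are invariant under (1).

**Lemma 1.** *Suppose that $z(\Delta_i)>\sigma x(\Delta_i)$ for $i=0,1$ and for every slope $\sigma$ of $g$ on an interval containing the abscissas of $A,B,C,p_e$. Then $T$ is correctly ordered, and the next step is a strict expansion.*

**Proof.** Over this interval, $\Phi$ strictly decreases along every nonzero nonnegative combination of $\Delta_0$ and $\Delta_1$. The successive differences of $C,B,A,p_r,p_e$ are $\Delta_0,\Delta_1,\Delta_0,\Delta_0+\frac12\Delta_1$. □

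**Definition 1.** A *state* is a pair $(T,\sigma)$, where $T$ satisfies (2) and

$$0.00706<\nu<0.01448,\qquad s-\sigma>\Omega/4.$$

It is *regular* if $0.0071\le\nu\le0.0144$ and $0.27\le(s-\sigma)/\Omega\le2$.

The number $\sigma$ records the largest slope of the profile used so far.

**Definition 2.** A *passage* from a state $(T,\sigma)$ to a state $(T',\sigma')$ consists of finitely many steps taking $T$ to $T'$, together with a convex piecewise linear function $g$ on $[x(A),x(A')]$. We require that $x(A)<x(A')$, that the slopes of $g$ lie in $[\sigma,\sigma']$, and that the steps are strict for *every* convex extension of $g$ to $\mathbb R$.

Passages can be concatenated, since the joined profile is convex.

**Lemma 2.** *Let $(T,\sigma)$ be a state. Let $(\tilde A,\tilde B,\tilde C)$ result from $j\ge2$ expansions and have parameter $\nu_j$. Suppose that*

$$\Lambda|\nu_j|\Omega<s-\sigma_1\le\Omega/4.$$

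*These expansions are strict for every convex profile with slope $\sigma$ on $(x(A),x(\tilde C))$ and slope $\sigma_1$ on $(x(\tilde C),x(\tilde A))$.*

**Proof.** Each $\Delta_k$ has positive abscissa and slope $s-\Omega\nu_k/(1+\nu_k)\ge s-\Omega|\nu_k|$. This exceeds $\sigma$ for all $k$, and exceeds $\sigma_1$ for $k\ge j-2$. Only the last two expansions involve points to the right of $\tilde C$. Apply Lemma 1. □

The next lemma describes the method at a corner of the profile. We write $[i,j]=iP+jQ$.

**Lemma 3.** *Let $\Phi=\kappa|x|-z$, $P=(-a,p)$ and $Q=(b,q)$, where $\kappa,a,b,p,q>0$. Consider the triangle $\{0,P,Q\}$.*

*(i) If $\frac12<p/q<2$ and $P$ or $Q$ is the unique worst vertex, the next step is a strict inside contraction. This remains true if $\Phi$ is replaced by a larger convex function with the same vertex values.*

*(ii) If $\Phi(P)<\Phi(Q)<0$, $p<q$ and $\frac12\le a/b\le\frac34$, all subsequent steps are strict. Three expansions and two reflections lead to the triangle*

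$$([7.5,7.5],\ [4,3],\ [3,4]),\tag{4}$$

*after which only expansions occur.*

**Proof.** (i) If $P$ is worst, then $\Phi(Q-P)=\kappa(a+b)-q+p>\kappa a-p$. The other case is symmetric.

(ii) Since $\Phi$ is sublinear, adding a nonzero nonnegative combination of $P$ and $Q$ strictly decreases it. The first six steps are:

| ordered triangle | $p_r$ | accepted point |
|---|---|---|
| $[1,0],[0,1],[0,0]$ | $[1,1]$ | $[1.5,1.5]$ |
| $[1.5,1.5],[1,0],[0,1]$ | $[2.5,0.5]$ | $p_r$ |
| $[1.5,1.5],[2.5,0.5],[1,0]$ | $[3,2]$ | $[4,3]$ |
| $[4,3],[1.5,1.5],[2.5,0.5]$ | $[3,4]$ | $p_r$ |
| $[4,3],[3,4],[1.5,1.5]$ | $[5.5,5.5]$ | $[7.5,7.5]$ |
| $[7.5,7.5],[4,3],[3,4]$ | $[8.5,6.5]$ | $[11.25,7.75]$ |

The preceding observation gives all the required comparisons except three. These are

$$\Phi([2.5,0.5])-\Phi([1.5,1.5])=\kappa(4a-2b)+q-p>0,$$

$$\Phi([3,4])-\Phi([4,3])=\Phi([7.5,7.5])-\Phi([8.5,6.5])=\Phi(Q)-\Phi(P)+2\kappa a>0.$$

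In the last line, all four points have nonnegative abscissa because $4a\le3b$. After the sixth step, the edges $[3.5,4.5]$ and $[3.75,0.25]$ are positive combinations of $P$ and $Q$. So are all later edges, and Lemma 1 applies. □

## 4. Two Passages

Primes refer to the end of a passage.

**Lemma 4.** *From every state there are the following passages. Each begins with an expansion and ends in a regular state.*

*(i) For each integer $i\ge0$, a* simple passage of order $i$*, with $\Omega'/\Omega\asymp\Lambda^{-i}$ and $5\le J'-J\le12$. For $i=0$, we have $\Omega'/\Omega\ge0.85$.*

*(ii) A* compressing passage*, with $1.27\le\Omega'/\Omega\le9$ and $-4\le J'-J\le-0.4$.*

*In both cases $x(A')-x(A)\asymp\ell$ and $s'-s\asymp\Omega$, with constants depending at most on $i$.*

**Proof.** Both passages bring the triangle into the position of Lemma 3(ii) and then expand it. We define each profile on a half-line and cut it off in Part 3.

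*Part 1: the simple passage.* For odd $j$, put $\varepsilon=\Lambda^4|\nu_j|$. For $j=3$, this lies in $(0.040,0.085)$. Hence, we can choose $j\in\{2i+3,2i+5\}$ with

$$0.035<\Lambda^i\varepsilon\le0.071.$$

Make $j$ expansions and call the result $(A,B,C)$ again. Choose coordinates in which $A=0$, $V=(\lambda^8,0)$ and $W=\mu^8(-\varepsilon,1)$. Then $s=0$, $\Omega=1/\varepsilon$ and $x(C)<-170$. Lemma 2 applies with $\sigma_1=-0.9$, and we take $g(x)=0.9|x|$ for $x\ge x(C)$.

Let $\alpha=-1/\lambda$, $\beta=-1/\mu$ and $Z_k=(\alpha^k-\varepsilon\beta^k,\ \beta^k)$. Then $B=Z_{-9}$, $p_r=Z_{-8}$ and $Z_{k+2}=\frac12Z_k+\frac14Z_{k+1}$. For $-9\le k\le1$, the abscissas alternate in sign, and

$$\Phi(Z_k)=\beta^k\left(0.9\,\Lambda^{-k/2}-1-0.9(-1)^k\varepsilon\right).$$

Consequently,

$$\Phi(Z_{-9})>\dots>\Phi(Z_{-1})>0>\Phi(Z_0)>\Phi(Z_1).$$

One reflection occurs, followed by nine inside contractions by Lemma 3(i). Lemma 3(ii) then applies to $P=Z_1$, $Q=Z_0$.

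*Part 2: the compressing passage.* Make two expansions and call the result $(A,B,C)$. By Definition 1, $\nu_2=\varepsilon/(1-7.6\varepsilon)$ with $0.0034<\varepsilon<0.0068$. Choose coordinates in which

$$V=(1-7.6\varepsilon,\ 7.6),\qquad W=(\varepsilon,-1).$$

Now $\ell=1-7.6\varepsilon$, $s=7.6/\ell$ and $\Omega=1/(\varepsilon\ell)$. Lemma 2 applies with $\sigma_1=-28$, since $\Lambda\nu_2\Omega<3$ and $(s+28)/\Omega<35.6\varepsilon<1/4$.

Put $X=x+\varepsilon z$. In the auxiliary coordinates $(X,z)$, we have $V=(1,7.6)$ and $W=(0,-1)$, independently of $\varepsilon$. Define $D=\frac14(A+B)+\frac12C$ and $O=A+B-D$, and take $O$ as the origin. Further, let

$$B_0=B,\quad B_{k+1}=\tfrac12B_k+\tfrac14A,\qquad Y_0=B_5,\quad Y_1=A,\quad Y_{k+2}=\tfrac12Y_k+\tfrac14Y_{k+1},$$

$$U=\tfrac14(Y_{14}+Y_{15}),\qquad \bar U=U+Y_{15}-Y_{14}.$$

Table A1 lists these points. Set

$$(\kappa,n)=(28,16)\ \text{ if }\varepsilon\le0.0051,\qquad(\kappa,n)=(20,14)\ \text{ otherwise}.$$

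Let $g(x)=-28x$ on $[x(C),x(Y_{15})]$. Continue $g$ with the slopes $-\kappa,\ \kappa,\ 40,\ 300$, starting at $x(Y_{15}),\ x(U),\ x(\bar U),\ 0$, respectively. Then $g(0)$ is within $2\cdot10^{-4}$ of $0.30510-0.0019228\kappa$, so $0.25<\Phi(O)<0.27$. Moreover,

$$\Phi=28|X|-(1-28\varepsilon)z\quad\text{at }C,\ D,\ B_0,\dots,B_4,\ Y_0,\dots,Y_{15},\tag{5}$$

$$\Phi>0.25+300X-3.04|z|\quad\text{everywhere}.\tag{6}$$

Inequality (6) comes from the last linear piece of $g$.

The first reflection point has $(X,z)=(0.9215\ldots,6.8002\ldots)$. Its value exceeds $250$, while $\Phi(C)<98$. So $C$ is contracted to $D$. By (5), $D$ is now worst. Its reflection is $O$, its expansion point is the point just rejected, and $1.9<\Phi(A)<2.2$. Hence $O$ is accepted.

Next come nineteen inside contractions of triangles $\{O,Y,\bar Y\}$ with worst vertex $Y$. The pairs $(Y,\bar Y)$ are $(B_k,A)$ for $0\le k\le4$, and then $(Y_k,Y_{k+1})$ for $0\le k\le13$. Let $(X_r,z_r)$ be the coordinates of the reflection point $\bar Y-Y$. For each pair, Table A1 gives

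$$X_r>0,\qquad z_r>-26X_r,\qquad 28|X(Y)|-|z(Y)|>0.28,$$

$$0.25+300X_r-3.04|z_r|>28|X(Y)|+|z(Y)|.$$

The closest cases are $z_r/X_r=-25.85\ldots$ at $Y_1$, $0.2828>0.28$ at $Y_{13}$, and $3.03>2.95$ at $Y_0$. By (5), the first line shows that $Y$ is worst. By (6), the second line forces the contraction.

In the triangle $\{O,Y_{14},Y_{15}\}$, we have $\Phi(Y_{15})<\Phi(Y_{14})<0.24$ and $\Phi(Y_{14}+Y_{15})>0.43$. So $O$ is contracted to $U$.

Move the origin to $U$ and multiply both coordinates by $10^6$. Write $P_0,Q_0$ for $Y_{15},\bar U$ in the new coordinates. After rescaling and adding a constant, $\Phi\ge\kappa|x|-z$, with equality between $x(P_0)$ and $x(Q_0)$. Table A2 shows that $0<\Phi(Q_0)<\Phi(P_0)$. Hence $Y_{14}$ is reflected to $Q_0$.

From here, Lemma 3(i) applies $n$ times. At each step, the worse member of the current pair $(P_k,Q_l)$ is replaced by

$$P_{k+1}=\tfrac12P_k+\tfrac14Q_l\qquad\text{or}\qquad Q_{l+1}=\tfrac12Q_l+\tfrac14P_k.$$

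Table A2 lists these points in decreasing order of value and verifies the hypotheses. We arrive at $(P,Q)=(P_9,Q_7)$ if $n=16$, and at $(P_8,Q_6)$ if $n=14$. In both cases $0.57<a/b<0.69$, and Lemma 3(ii) applies. There have been $21+n$ contractions in all.

*Part 3: the final expansions.* We treat all cases together, with $X=x+\varepsilon z$ in Part 1 as well. The triangle (4) has

$$V_0=\frac{v}{\lambda-\mu},\qquad W_0=-\frac{w}{\lambda-\mu},\qquad v=[3+\lambda,5-\lambda],\qquad w=[3+\mu,5-\mu].$$

Put $\varepsilon_v=X(v)/z(v)$, so that $x(v)=z(v)(\varepsilon_v-\varepsilon)$, and define $\varepsilon_w$ likewise. The coordinates of $P,Q$ give:

| case | range of $\varepsilon$ | $z(v)$ | $\varepsilon_v$ | $z(w)$ | $\varepsilon_w$ |
|---|---|---|---|---|---|
| simple | $(0,\ 0.071]$ | 7.26461 | 0.073596 | 7.71535 | 0.662367 |
| $n=16$ | $[0.0034,\ 0.0051]$ | 173.202 | 0.0056550 | 188.078 | 0.0203966 |
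| $n=14$ | $[0.0051,\ 0.0068]$ | 244.381 | 0.0075727 | 271.284 | 0.0365463 |

In every case,

$$0<x(V_0)\le0.22,\qquad1\le-x(W_0)\le3,\qquad8\le-x(W_0)/x(V_0)\le250.\tag{7}$$

Since $0.0144/0.0071>\Lambda$, some odd number $k$ of expansions takes (4) to a triangle $T'$ with $\nu'\in[0.0071,0.0144]$. By (7), $k$ is bounded and $k\ge19$. Thus,

$$\ell'=|\mu|^k|x(W_0)|/\nu'>1700.$$

The successive vertices are

$$A_l=[\tfrac13,\tfrac43]+\frac{\lambda^{l+1}}{\lambda-1}V_0+\frac{\mu^{l+1}}{\mu-1}W_0,\qquad-1\le l\le k+1,$$

where $A'=A_{k+1}$. The first term has abscissa $x_*\in(0,3)$. From (7), we obtain the following bounds.

- $x(A')>x_*+4\ell'>6800$, while $x(A_l)<x_*+2.5\ell'$ for $l\le k$.
- $x(A_l)<310$ for $l\le12$.
- $x(A_l)>-25$ for all $l$. This is direct for $l\le15$, and the later increments are positive because $\Lambda^8>250$.

In the simple case, all these vertices lie where $g=0.9|x|$, so Lemma 3(ii) covers every step.

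In the compressing case, $g=\kappa|x|$ on $[-3000,1300]$, so that lemma covers the steps up to $A_{12}$. For $-28\le\sigma\le300$, the table gives

$$z(v)-\sigma x(v)\ge z(v)/4,\qquad|z(w)-\sigma x(w)|\le9.5\,z(v).$$

As $\Lambda^{11/2}>38$, every edge $A_l-A_{l-1}$ with $l\ge11$ satisfies $z>\sigma x$. Lemma 1 covers the remaining steps.

Cut off the profile at $x(A')$. Its last corner and all earlier vertices lie to the left of this point; in the compressing case, $x(O)<4000$. Any convex extension therefore changes the values to the right only by increasing them, and only at rejected trial points. So the steps remain strict.

We take $\sigma'=0.9$ in the simple case and $\sigma'=300$ in the compressing case. The other parameters are

$$s'=\frac1{\varepsilon_v-\varepsilon},\qquad\Omega'=\frac1{\varepsilon_v-\varepsilon}-\frac1{\varepsilon_w-\varepsilon}.$$

In the simple case, $\Omega'>12$ and $1.5<s'-\Omega'<1.7$. In the compressing case, $\Omega'>372$ and $31<s'-\Omega'<66$. Hence $(T',\sigma')$ is regular.

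Each contraction halves the area, and three expansions precede (4). In the simple and compressing cases, respectively, this gives

$$\Omega'/\Omega=\varepsilon\Omega',\qquad J'-J=2-\log_\lambda x(V_0),$$

$$\Omega'/\Omega=\varepsilon(1-7.6\varepsilon)\Omega',\qquad J'-J=-18-n-\log_\lambda\frac{10^{-6}x(V_0)}{1-7.6\varepsilon}.$$

All four expressions increase with $\varepsilon$ on the relevant intervals. In the simple case, $12<\Omega'<400$ and $5.2<J'-J<11.7$, and $\varepsilon\Omega'>0.85$ at $\varepsilon=0.035$. In the compressing case, the endpoint values are:

| $n$ | $\varepsilon$ | $\Omega'/\Omega$ | $J'-J$ |
|---|---|---|---|
| 16 | 0.0034 | 1.274 | −3.79 |
| 16 | 0.0051 | 8.51 | −1.13 |
| 14 | 0.0051 | 1.83 | −2.65 |
| 14 | 0.0068 | 8.13 | −0.45 |

This proves (i) and (ii). The formula for $s'$ gives $s'-s\asymp\Omega$. Finally, the first expansion advances the abscissa by more than the initial $\ell$, and the number of steps is bounded in terms of $i$. Hence $x(A')-x(A)\asymp\ell$. □

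## 5. Following a Parabola

We first show that $\ell$ and $\Omega$ can be controlled independently.

**Lemma 5.** *There is a constant $K>1$ with the following property. Let $\mathcal B(a,b)$ be the set of regular states with $\ell/a,\ \Omega/b\in[1/K,K]$. For all $a,b>0$, every state has a passage into $\mathcal B(a,b)$. It satisfies $x(A')-x(A)\asymp a$ and $s'-s\asymp b$, with constants depending only on an upper bound for $|\log(\ell/a)|+|\log(\Omega/b)|$.*

**Proof.** Since $\log_\lambda2\ne2$, formula (3) reduces the problem to bringing $(\log\Omega,J)$ within a fixed distance of a target $(\log b,J_*)$.

If $J>J_*$, use the compressing passage. Otherwise, use the simple passage of order $0$ followed by the compressing one. The first move decreases $J$ by at least $0.4$, and the second increases it by at least $1$. Both change $J$ by at most $12$. Both multiply $\Omega$ by at least $0.85\cdot1.27>1.07$.

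Repeating this rule, we reach $|J-J_*|\le12$ and $\Omega>b$. One simple passage of suitable order then gives $\Omega\asymp b$ and $|J-J_*|\le24$. The number of passages and the last order are bounded in terms of the initial distance to the target. The estimates now follow from Lemma 4. □

A *marked state* is a triple $(T,\sigma,\gamma)$, where $(T,\sigma)$ is a state with $A=0$ and $\gamma$ is the value of the profile at $0$. Marked states form an open subset of $\mathbb R^6$.

Suppose that a passage with $g(0)=\gamma$ ends at $A'=(\xi,\zeta)$. The map

$$\mathcal N(x,z)=(x-\xi,\ z-\zeta-\xi(x-\xi))\tag{8}$$

preserves $x^2/2-z$ up to a constant. We call

$$(\mathcal NT',\ \sigma'-\xi,\ g(\xi)-\xi^2/2)$$

the *recentered end* of the passage.

**Lemma 6.** *There is a compact set $\mathcal K$ of marked states, containing one with $\sigma=\gamma=0$, such that each of its elements has a passage whose recentered end lies in the interior of $\mathcal K$. Moreover, $|\gamma|\le0.1$, $|\xi-1|\le0.1$, and the slopes of $g$ lie in $[-0.1,1.1]$.*

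**Proof.** Fix a small $\tau>0$, and put $\mathcal B_1=\mathcal B(\rho,\delta\rho)$ and $\mathcal B_2=\mathcal B(\delta\rho,\rho)$. By Lemma 5, we can choose $\delta$, independently of $\rho$, so that:

- a passage from $\mathcal B_1$ to itself increases $s$ by at most $\tau$ times the increase of $x(A)$;
- a passage from $\mathcal B_2$ to itself increases $x(A)$ by at most $\tau$ times the increase of $s$.

Define $\mathcal K$ by

$$\nu\in[0.00708,0.01444],\quad\frac{s-\sigma}\Omega\in[0.26,3],\quad\frac\ell\rho,\ \frac\Omega{\delta\rho}\in\Big[\frac1{2K},2K\Big],\quad|\sigma|,|\gamma|\le0.1.$$

Choose $\rho$ so small that $s-\sigma<\tau$ on $\mathcal K,\mathcal B_1,\mathcal B_2$, and that the passages from these sets into $\mathcal B_1$ or $\mathcal B_2$ change $x(A)$ and $s$ by less than $\tau$.

For a marked state in $\mathcal K$, let $x_1=(\frac12+\gamma)/(1-\sigma)\in[\frac4{11},\frac23]$. We proceed in three stages.

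1. Pass into $\mathcal B_1$ repeatedly until $x(A)\ge x_1$.
2. Pass into $\mathcal B_2$ repeatedly until $s\ge1$.
3. Pass into $\mathcal B_1$ repeatedly until $x(A)\ge1$.

Each stage terminates by the lower bounds in Lemma 5. The profile has slope $\sigma+O(\tau)$ in the first stage and $1+O(\tau)$ in the third. The second stage has length $O(\tau)$. Thus, with absolute constants,

$$\xi=1+O(\tau),\qquad\sigma'=1+O(\tau),\qquad g(\xi)=\gamma+\sigma x_1+1-x_1+O(\tau)=\tfrac12+O(\tau).$$

Recentering preserves $\ell,\nu,\Omega$ and $s-\sigma$. For small $\tau$, the recentered end is therefore interior to $\mathcal K$. □

## 6. Divergence of the Simplex Sequence

**Theorem 1.** *Let $\Gamma$ be a $C^\infty$ simple closed curve of positive curvature enclosing the origin. There are positive constants $m,L,N,\theta_*$, depending only on $\Gamma$, with the following property. For every positive sequence $(\theta_j)_{j\ge0}$ satisfying*

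$$0\le\frac1{\theta_{j+1}}-\frac1{\theta_j}\le1,\qquad\sum_j\theta_j^2\le\theta_*^2,\tag{9}$$

*there are a function $f:\mathbb R^2\to\mathbb R$ and a non-degenerate triangle $S^{(0)}$ such that:*

*(i) $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $f$ is $C^\infty$ outside $\Gamma\cup\{0\}$. Its minimizer is $0$, and it has a constant value $f^*$ on $\Gamma$.*

*(ii) Every Nelder–Mead step from $S^{(0)}$, with the standard coefficients, is strict. The accumulation points of $(S^{(k)})$ are exactly the triples $(p,p,p)$ with $p\in\Gamma$.*

*(iii) The iterations split into consecutive blocks, each beginning with an expansion and having at most $N$ steps. In block $j$,*

$$\operatorname{diam}S^{(k)}\asymp\theta_j,\qquad f_i^{(k)}-f^*\asymp\sum_{l\ge j}\theta_l^2\quad(i=1,2,3),$$

*with constants depending only on $\Gamma$.*

**Proof.** *Step 1: finitely many smooth profiles.* Fix $\omega\in\mathcal K$ and its passage from Lemma 6. Let $R$ be a closed rectangle containing all its vertices and trial points in its interior. There is $d>0$ with the following property.

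(P) The steps stay strict if the initial triangle is moved by less than $d$ and the objective is within $d$ of $G(x)-z$ on $R$. Here $G$ is any convex function with $|G-g|<d$ on $[0,\xi]$ and $|G'(x)-x|\le3$ on the base of $R$.

Otherwise, the Arzelà–Ascoli theorem would give a convex extension of $g$ for which some step is not strict, contrary to Definition 2.

Approximating the monotone function $g'$ in $L^1$, choose a smooth $\hat g$ uniformly close to $g$ on $[0,\xi]$, with

$$\hat g(0)=\gamma,\quad\hat g'(0)=\sigma,\quad\hat g'(\xi)=\sigma',\quad\hat g''>0,\quad\hat g''=1\text{ near }0\text{ and }\xi.$$

For marked states near $\omega$, use the same steps, and add an affine function to $\hat g$ to match their $\sigma$ and $\gamma$. If the approximation is close enough, then on a small compact neighborhood of $\omega$ the following hold with uniform margins:

- the triangle and the profile meet the closeness requirements of (P);
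- the final abscissa lies in the interval around $\xi$ where $\hat g''=1$;
- the recentered end is interior to $\mathcal K$;
- the best value decreases during the passage.

The interiors of finitely many such neighborhoods cover $\mathcal K$. We fix these neighborhoods and their profiles. There is $\eta\in(0,1)$ with $\eta\le\hat g''\le1/\eta$ on all the intervals used.

*Step 2: coordinates along the curve.* Parametrize $\Gamma$ counterclockwise by $c(\varphi)$. Since the curvature is positive, we can normalize the parameter so that $\det(c',c'')=\det(c,c')$. Then $c''+c$ is a multiple of $c'$. Let $\Pi$ be the period.

Write nonzero points as $p=e^uc(\varphi)$, and for now regard $\varphi$ as a real coordinate on the universal cover. At a point with coordinates $(u_j,\varphi_j)$, introduce the affine chart

$$(x,z)\mapsto e^{u_j}\big((1-\theta_j^2z)\,c(\varphi_j)+\theta_jx\,c'(\varphi_j)\big).$$

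Taylor's formula gives, on bounded sets,

$$\varphi=\varphi_j+\theta_jx+O(\theta_j^2),\qquad u=u_j+\theta_j^2(x^2/2-z)+O(\theta_j^3).\tag{10}$$

*Step 3: the trajectory.* We construct triangles $T_j$ and a smooth function $E(\varphi)$ inductively. Chart $j$ is based at the first vertex of $T_j$. The induction hypothesis is that, in this chart,

$$\big(T_j,\ E'(\varphi_j)/\theta_j,\ E(\varphi_j)/\theta_j^2\big)\in\mathcal K.\tag{11}$$

We start with $E=0$ for $\varphi\le\varphi_0$.

Select a neighborhood from Step 1 containing the triple (11). Its steps, applied to $T_j$, form block $j$ and define $T_{j+1}$ and $\varphi_{j+1}$. Continue $E$ by

$$E''(\varphi)=\hat g''\big((\varphi-\varphi_j)/\theta_j\big)-1,\qquad\varphi_j\le\varphi\le\varphi_{j+1}.$$

On the corresponding interval,

$$G_j(x)=x^2/2+\theta_j^{-2}E(\varphi_j+\theta_jx)$$

is the affinely corrected profile of Step 1.

By (9), $\theta_{j+1}/\theta_j=1+O(\theta_j)$. By (10), the transition to chart $j+1$ differs from (8) by $O(\theta_j)$. The next triple (11) therefore differs from the recentered end by $O(\theta_j)$. For small $\theta_*$, it belongs to $\mathcal K$, and the induction continues.

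The function $E$ is smooth, since $E''=0$ near each junction. We have $\varphi_{j+1}-\varphi_j\asymp\theta_j$, and (9) implies $\sum\theta_j=\infty$. Hence $\varphi_j\to\infty$. On $[\varphi_j,\varphi_{j+1}]$,

$$|E'|\le2\theta_j,\qquad1+E''\ge\eta,\qquad E^{(r)}=O(\theta_j^{2-r})\quad\text{for each }r\ge0.\tag{12}$$

Thus, $G_j$ is convex, and for small $\theta_*$ it satisfies the derivative bound in (P). By (10) and (12),

$$\theta_j^{-2}\big(u+E(\varphi)-u_j\big)=G_j(x)-z+O(\theta_j).$$

Property (P) shows that all the prescribed steps are strict for $u+E(\varphi)$.

Let $t_j$ be the value of $u+E$ at the first vertex of $T_j$. By Step 1, $t_j-t_{j+1}\asymp\theta_j^2$, so $t_j$ converges. A dilation of the plane makes its limit zero. Then

$$t_j\asymp\sum_{l\ge j}\theta_l^2.\tag{13}$$

*Step 4: separating the turns.* Interpolate $t_j$ and $\theta_j$ at the points $\varphi_j$, using one fixed smooth monotone transition on each interval. Extend both as constants for $\varphi\le\varphi_0$. We obtain nonincreasing functions $t(\varphi)$ and $\theta(\varphi)$ whose derivatives of order $r\ge1$ are $O(\theta^{2-r})$.

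In particular, $\theta$ varies by a bounded factor over one period. For $\varphi\ge\varphi_0-\Pi/2$, the number of blocks in $[\varphi,\varphi+\Pi]$ is therefore of order $1/\theta(\varphi)$. Hence, for a constant $b>0$,

$$t(\varphi)-t(\varphi+\Pi)\ge3b\,\theta(\varphi).$$

It follows that the strip

$$|u-t(\varphi)|\le b\,\theta(\varphi),\qquad\varphi\ge\varphi_0-\Pi/2,$$

projects injectively to the exterior of $\Gamma$. Its turns accumulate only on $\Gamma$.

Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Define

$$\psi=\chi\Big(\frac{u-t(\varphi)}{b\,\theta(\varphi)}\Big)E(\varphi)$$

on the strip, and $\psi=0$ elsewhere. Then $F=u+\psi$ is single-valued on $\mathbb R^2\setminus\{0\}$. All points evaluated in block $j$ satisfy $u-t(\varphi)=O(\theta_j^2)$. For small $\theta_*$, we have $\chi=1$ there, so the steps are strict for $F$.

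The argument of $\chi$ has $u$-derivative $O(1/\theta)$, first $\varphi$-derivative $O(1)$, and second derivatives $O(1/\theta)$. With (12), this gives

$$\psi=O(\theta^2),\qquad D\psi=O(\theta),\qquad D^2\psi=O(1),\qquad\psi_{\varphi\varphi}=\chi E''+O(\theta).\tag{14}$$

Since $\theta\to0$ as the strip approaches $\Gamma$, the function $F$ is $C^1$ across $\Gamma$.

*Step 5: strong convexity.* At $p=e^uc(\varphi)$, use the basis consisting of $p$ and $q=e^uc'(\varphi)$. In this basis,

$$Du=(1,0),\qquad D^2u=\operatorname{diag}(-1,1).$$

On the strip, (14) shows that $D^2F$ is bounded and that

$$DF=(1,0)+O(\theta),\qquad D^2F(q,q)=1+\chi E''+O(\theta)\ge\eta+O(\theta).$$

Choose $M>2$ large and then $\theta_*$ small. The form $D^2F+M\,DF\otimes DF$ is then uniformly positive definite on the strip, and $|F|<1$ there.

Let $h$ be smooth, with $h'>0$ and $h(-\infty)=0$. Require that $h''/h'\ge2$ everywhere, that $h''/h'=M$ on $[-1,1]$, and that $h''/h'=2$ outside $[-2,2]$. Put $f=h(F)$ and $f(0)=0$. Then

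$$D^2f=h'(F)\Big(D^2F+\frac{h''(F)}{h'(F)}DF\otimes DF\Big).$$

Off the strip, this equals $\operatorname{diag}(h''-h',h')$ in the basis $p,q$. Both entries are of order $e^{2u}$, as are the squared lengths of the basis vectors. Consequently, $mI\le D^2f\le LI$ outside $\Gamma\cup\{0\}$, with constants depending only on $\Gamma$.

Near $0$, the function $f$ is positively homogeneous of degree two. So $f$ is $C^1$ everywhere. Every line meets $\Gamma\cup\{0\}$ in at most three points, and integration along segments proves (i), with $f^*=h(0)$.

Along the vertices, $u\to0$, while $\varphi\to\infty$ with increments tending to zero. In the charts, the triangles belong to a compact set of non-degenerate triangles. Their diameters in the plane are therefore of order $\theta_j$. This proves (ii) and the first estimate in (iii). Finally, $F=t_j+O(\theta_j^2)$ at the vertices of block $j$, and $t_j\ge3b\theta_j$. The second estimate follows from (13). □

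## 7. Consequences and Conclusions

**Corollary 1.** *Fix $\Gamma,m,L$ as in Theorem 1.*

*(i) For each $a\in(1/2,1]$, there is a divergent example with $\operatorname{diam}S^{(k)}\asymp k^{-a}$ and $f_i^{(k)}-f^*\asymp k^{1-2a}$.*

*(ii) For each positive sequence $\epsilon_k\to0$, there is a divergent example with $f_1^{(k)}-f^*\ge\epsilon_k$ for all large $k$.*

**Proof.** For (i), take $\theta_j=(j+j_0)^{-a}$ with $j_0$ large.

For (ii), choose a strictly decreasing convex sequence $w_j\to0$ with $w_j\ge\sqrt{\epsilon_j}$. Put $a_j=\min\{\vartheta,\sqrt{w_j-w_{j+1}}\}$, and define

$$\theta_0=a_0,\qquad\theta_{j+1}=\max\{a_{j+1},\ \theta_j/(1+\theta_j)\}.$$

This sequence is nonincreasing. When the second term gives the maximum, $\theta_{j+1}^2\le\theta_j-\theta_{j+1}$. Hence $\sum\theta_j^2\le\vartheta+\sum a_j^2$, and (9) holds for small $\vartheta$. Iteration $k$ belongs to a block $j\le k$, and $\sum_{l\ge k}\theta_l^2\ge w_k$ for large $k$. Apply Theorem 1(iii). □

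Thus, the convergence of the vertex values in [2,3] has no rate depending only on $m$ and $L$.

**Remark 1.** The square summability in (9) is necessary, by the descent property observed by Gao and Han [11]. Let $f$ be $m$-strongly convex and $p_c=(A+B)/2$. Then $f(p_c)\le f(C)-m|A-B|^2/8$. Apply the midpoint inequality once more, on the segment from $p_c$ to $C$, $p_r$ or $p_e$. It shows that every contraction or expansion lowers $f_1+f_2+f_3$ by at least

$$\frac m{16}\big(|A-B|^2+2|C-p_c|^2\big)\ge\frac m{16}\big(\operatorname{diam}S^{(k)}\big)^2.$$

So the squared diameters at these steps are always summable. By Corollary 1(i), no exponent smaller than $2$ has this property.

**Corollary 2.** *For $\Gamma$ as in Theorem 1, there are a convex $C^\infty$ function with bounded level sets and a non-degenerate initial triangle such that the vertex values tend to the minimum, while the vertices accumulate at every point of $\Gamma$. The set of minimizers is the closed region bounded by $\Gamma$.*

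**Proof.** Take $\theta_j=1/(j+j_0)$ with $j_0$ large. Then $f-f^*\asymp\theta$ on the strip. By (12) and Step 4, each derivative of $f$ grows at most like a power of $1/(f-f^*)$ as $\Gamma$ is approached from outside.

Let $H=0$ on $(-\infty,0]$, with $H'(0)=0$ and $H''(y)=e^{-1/y}$ for $y>0$. Then $H(f-f^*)$ is convex and $C^\infty$. All evaluated points lie outside $\Gamma$, so the steps are unchanged. □

**Remark 2.** Convolution with a narrow Gaussian preserves $m$, $L$ and any finite number of strict steps. Hence, from one fixed initial triangle, the method can make arbitrarily many turns around the minimizer of a real-analytic function with these same constants.

In the matrix form of [3,5], the simplices are $S^{(0)}B_k$, where $B_k$ is a product of transformation matrices. The columns of $B_k$ are the barycentric coordinates of the vertices with respect to $S^{(0)}$. In Theorem 1, these products are bounded, and their accumulation points form a closed curve of rank-one matrices. It follows that no condition guaranteeing convergence of the product, such as the density condition in Theorem 5 of [3], can be derived from strong convexity and a Lipschitz gradient alone.

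The construction leaves three questions unanswered.

1. Our Hessians oscillate near $\Gamma$. Must the simplex sequence converge for every strongly convex $C^2$ function of two variables? Our results do not decide the case $x^2+y^2$.
2. We have not estimated $L/m$. Is divergence possible when this ratio is close to $1$?
3. Each function is built for one trajectory. Can a strictly convex function of two variables with bounded level sets cause divergence from a set of initial triangles of positive measure?

## Appendix A

The coordinates below are rounded values of numbers in $\mathbb Q(\sqrt{33})$, defined exactly in Part 2 of the proof of Lemma 4. They are accurate to one unit in the last digit. The contraction recurrences have coefficients $\frac12$ and $\frac14$, so they do not amplify absolute rounding errors.

**Table A1.** The first part of the compressing passage, with origin $O$.

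| point | $-X$ | $z$ |
|---|---|---|
| $C$ | 2.764605 | −20.400607 |
| $D$ | 1.843070 | −13.600405 |
| $B_0$ | 1.764605 | −13.800607 |
| $B_1$ | 0.901919 | −6.850253 |
| $B_2$ | 0.470576 | −3.375076 |
| $B_3$ | 0.254904 | −1.637487 |
| $B_4$ | 0.147068 | −0.768693 |
| $Y_0=B_5$ | 0.093150326012 | −0.334295928705 |
| $Y_1=A$ | 0.078464834591 | 0.200202422514 |
| $Y_2$ | 0.066191371654 | −0.117097358724 |
| $Y_3$ | 0.055780260209 | 0.070826871576 |
| $Y_4$ | 0.047040750879 | −0.040841961468 |
| $Y_5$ | 0.039650317824 | 0.025202945421 |
| $Y_6$ | 0.033432954896 | −0.014120244379 |
| $Y_7$ | 0.028183397636 | 0.009071411616 |
| $Y_8$ | 0.023762326857 | −0.004792269285 |
| $Y_9$ | 0.020032280532 | 0.003337638487 |
| $Y_{10}$ | 0.016889233562 | −0.001561725021 |
| $Y_{11}$ | 0.014238448657 | 0.001278387988 |
| $Y_{12}$ | 0.012004228945 | −0.000461265514 |
| $Y_{13}$ | 0.010120281564 | 0.000523877616 |
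| $Y_{14}$ | 0.008532184864 | −0.000099663353 |
| $Y_{15}$ | 0.007193186998 | 0.000237022970 |
| $U$ | 0.003931342965 | 0.000034339904 |
| $\bar U$ | 0.002592345100 | 0.000371026227 |

**Table A2.** The second part, with origin $U$ and coordinates multiplied by $10^6$. The value of $\Phi$ is $\kappa|X|-(1-\kappa\varepsilon)z$ at $P_k$ and $\kappa X-(1+\kappa\varepsilon)z$ at $Q_k$. The enclosures use $0.095\le\kappa\varepsilon\le0.143$.

| point | $X$ | $z$ | $\Phi$ for $\kappa=28$ | $\Phi$ for $\kappa=20$ |
|---|---|---|---|---|
| $P_0$ | −3261.844033 | 202.68307 | [91148, 91158] | [65053, 65064] |
| $Q_0$ | 1338.997865 | 336.68632 | [37107, 37124] | [26395, 26412] |
| $P_1$ | −1296.172550 | 185.51311 | [36124, 36134] | [25755, 25765] |
| $P_2$ | −561.722326 | 146.43692 | [15595, 15603] | [11101, 11109] |
| $Q_1$ | 345.455795 | 214.72144 | [9427, 9438] | [6663, 6675] |
| $P_3$ | −194.497214 | 126.89882 | [5331, 5338] | [3775, 3782] |
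| $Q_2$ | 124.103594 | 139.08542 | [3315, 3323] | [2323, 2330] |
| $P_4$ | −66.222709 | 98.22077 | [1765, 1771] | [1235, 1241] |
| $Q_3$ | 45.496120 | 94.09790 | [1166, 1171] | [802, 807] |
| $P_5$ | −21.737324 | 72.63486 | [542, 547] | [368, 373] |
| $Q_4$ | 17.313729 | 65.20767 | [410, 414] | [271, 275] |
| $Q_5$ | 7.021807 | 45.75867 | [144, 147] | [88, 91] |
| $P_6$ | −6.540230 | 52.61935 | [135, 139] | [83, 86] |
| $P_7$ | −2.801153 | 35.31822 | [46, 49] | [24, 26] |
| $Q_6$ | 1.875846 | 36.03417 | [11, 14] | [−3.7, −1.9] |
| $P_8$ | −0.931615 | 26.66765 | [1.9, 3.3] | [−5.6, −4.2] |
| $Q_7$ | 0.705019 | 24.68400 | [−8.5, −7.2] | not used |
| $P_9$ | −0.289553 | 19.50482 | [−9.6, −8.6] | not used |
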